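# Certified Tabular Nash Alignment with a Polylogarithmic Ambiguity Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Nash alignment maximizes the worst-case win rate over a KL ball around an estimated preference kernel. With $m$ responses and $n$ comparisons per pair, a ball that contains the true kernel needs radius of order $m^2/n$. We show that the win rate attainable from data is governed by a radius of only $\mathrm{polylog}/n$. We assume independent comparisons with fixed, possibly unequal, counts, such that each outcome of each pair is expected polylogarithmically many times.

Shrinking the usual ball is not enough: centered at the empirical kernel, its certificate can fail at every radius up to a constant times $m/n$. We instead give a polynomial-time algorithm with a high-probability certificate. Up to a chosen accuracy, the certificate is at least the smallest robust value, at polylogarithmic radius, among kernels within entrywise sampling error of the truth. For the unregularized win rate and failure probability at most $m^{-4}$, a converse shows that the algorithm is locally minimax optimal up to logarithmic factors in the sample size. In the same regime, the robust value characterizes the minimax win rate of every compact convex class of kernels satisfying the sampling assumption. The last result follows from a nonconstructive theorem: any training rule can be certified at polylogarithmic radius by moving the center of the ball.

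## 1 Introduction

Nash learning from human feedback (NLHF) seeks a policy that no competitor beats in pairwise comparison [1]. The preference kernel is estimated from finitely many comparisons, so the learned policy may rely on advantages that are only noise. Ahmed et al. [2] call this *fragile consensus*. They propose to optimize against all kernels in a Bernoulli-KL ball, and to read the resulting value as a certificate for the win rate.

This leaves the radius to be chosen. They suggest using concentration, so that the ball covers every plausible kernel. There are $\binom m2$ pairs, so this gives a radius of order $m^2/n$, all of which the adversary may spend on a single competitor. It is not clear whether such a radius is needed, or whether the robust value says anything about the best policy that can be learned.

We answer both questions for a finite response set in which every pair is sufficiently sampled (Assumption 1). Write $L=\log(mn/(\varepsilon\delta))$, where $\varepsilon$ is an accuracy and $\delta$ a failure probability. For equal counts, the results are as follows.

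**Failure of the empirical center.** For some kernels, the robust policy trained at the empirical kernel overstates its win rate at every radius up to a constant times $m/n$ (Theorem 1).

**The robust value as a statistical limit.** For $\delta\le m^{-4}$, the minimax win rate over a compact convex class lies between its worst robust values at radii $O(L^4/n)$ and $\Omega(\log(1/\delta)/n)$, with the ball intersected with the class (Theorems 2 and 3). The dimension and entropy of the class do not appear. The learner in this result is not efficient.

**An efficient, locally optimal algorithm.** Without prior knowledge of the kernel, a polynomial-time algorithm certifies the local robust value at radius $O(L^2/n)$, up to $\varepsilon$ (Theorem 4). For $\delta\le m^{-4}$, it needs only a polylogarithmic factor more data to match any learner that succeeds throughout an entrywise neighborhood of the truth (Corollary 1).

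**Related work.** Moduli of continuity determine the risk of estimating a linear functional over a convex class [3, 4]. We prove an analogue for learning an equilibrium, where the functionals are selected by the data. The closest work on games is that of Foster et al. [5]. Appendix A compares the results and credits the techniques we use.

## 2 Preliminaries

**Notation.** We fix one prompt, with responses $\{1,\dots,m\}$ and $d=\binom m2\ge1$ unordered pairs $e$. Policies lie in the simplex $\Delta_m$. We write $\mathrm{kl}(a,b)$ for the Bernoulli KL divergence and $\kappa(a)=\min\{a,1-a\}$. The letters $c,C$ denote positive absolute constants.

**General preference alignment.** A kernel $p\in[0,1]^d$ defines $P_p(i\succ j)=p_{ij}$ and $P_p(j\succ i)=1-p_{ij}$ for $i<j$, with $P_p(i\succ i)=1/2$. Set
$$b_j(\pi,p)=\sum_i\pi_iP_p(i\succ j),\qquad W(\pi,p)=\min_j b_j(\pi,p).$$
Thus $W$ is the win rate against the strongest competitor. A Nash policy has $W=1/2$, and $1/2-W$ is the *exploitability*.

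**Comparison data.** Pair $e$ is compared $n_e$ times, and all outcomes are independent. Fix $\varepsilon,\delta\in(0,1/2]$, and set
$$N=\max_en_e,\qquad L=\log\frac{mN}{\varepsilon\delta}.$$
A *learner* is a randomized map from the data to a policy $\hat\pi$. It *attains $v$ on* a set $Q$ of kernels if $\mathbb P_p(W(\hat\pi,p)\ge v)\ge1-\delta$ for every $p\in Q$.

**Assumption 1 (Sufficient sampling).** For every pair, $n_e\kappa(p_e)\ge C_0L^2$, where $C_0$ is a sufficiently large absolute constant.

## 3 The Robust Value and the Choice of Radius

We weight each pair by its number of comparisons:
$$D(p\|q)=\sum_en_e\,\mathrm{kl}(p_e,q_e),\qquad \mathcal P(q;R)=\{p:D(p\|q)\le R\}.$$
When all counts equal $n$, this is the ambiguity set of [2] with radius $\rho=R/n$. The robust value at center $q$ is
$$V(q;R)=\max_\pi\min_j b_j^-(\pi,q;R),\qquad b_j^-(\pi,q;R)=\min_{p\in\mathcal P(q;R)}b_j(\pi,p).$$
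This is the win-rate certificate in Eq. (11) of [2]. For equal counts, Pinsker's inequality and Cauchy–Schwarz give
$$b_j^-(\pi,q;R)\ge b_j(\pi,q)-\|\pi\|_2\sqrt{R/(2n)}.\tag{1}$$

Let $p^{\rm emp}$ be the empirical kernel. For an interior kernel, $2D(p\|p^{\rm emp})$ is asymptotically $\chi^2_d$, so covering the truth takes $R\approx m^2/4$. A logarithmic $R$ would suffice for a policy fixed in advance. It does not suffice for an optimized one.

**Theorem 1 (The empirical center overfits).** Let all counts equal $n\ge C$. There is a kernel $p\in[1/4,3/4]^d$ for which the following holds with probability at least $1-3me^{-cm}$. For every $R\le m/32000$ and every policy $\hat\pi$ achieving $V(p^{\rm emp};R)$,
$$W(\hat\pi,p)\le V(p^{\rm emp};R)-\frac{3}{16\sqrt n}.$$

Held-out data would detect this failure, but would not by itself produce a better policy. We want a certificate that is both valid and provably large.

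## 4 The Robust Value as a Statistical Limit

We first show that data cannot improve on the robust value inside a ball of logarithmic radius. Set $R_0=\frac1{30}\log(1/\delta)$.

**Theorem 2 (Converse).** Let $\delta\le m^{-4}$, and let $q$ satisfy $n_e\kappa(q_e)\ge16R_0$ for all $e$. If a learner attains $v$ on a set $Q\subseteq\mathcal P(q;R_0)$, then a single policy $\pi$ satisfies $W(\pi,p)\ge v$ for all $p\in Q$.

For convex classes, this is the only obstruction, up to logarithms. Examples of such classes are the mixtures of given annotator groups and the kernels generated by populations of rankings. For a class $\mathcal K$, define
$$V_{\mathcal K}(R)=\inf_{q\in\mathcal K}\ \max_\pi\ \min_{p\in\mathcal K\cap\mathcal P(q;R)}W(\pi,p).$$
We also use the entrywise neighborhood
$$\mathcal N(p;h)=\{q:\ n_e\,\mathrm{kl}(q_e,p_e)\le h\text{ for all }e\}.$$

**Theorem 3 (Recentering and the minimax win rate).** Let $\mathcal K$ be a compact convex set of kernels satisfying Assumption 1, and let $R_1=CL^4$.

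1. Let $q\mapsto\pi(q)$ be any map from $\mathcal K$ to $\Delta_m$. There is a randomized estimator $\hat p\in\mathcal K$, depending on this map, with the following property. For every $p\in\mathcal K$, with probability at least $1-\delta$, we have $\hat p\in\mathcal N(p;600L)$ and
$$b_j(\pi(\hat p),p)\ \ge\min_{p'\in\mathcal K\cap\mathcal P(\hat p;R_1)}b_j(\pi(\hat p),p')\qquad\text{for all }j.$$
2. Some learner attains $V_{\mathcal K}(R_1)$ on $\mathcal K$. If $\delta\le m^{-4}$, no learner attains more than $V_{\mathcal K}(R_0)$ on $\mathcal K$.

The ball in part 1 need not contain the true kernel. The training rule may be regularized, discontinuous, or restricted to a nonconvex policy class.

Multiplying all counts by $k$ has the same effect on the ball as dividing $R$ by $k$. Part 2 therefore determines the sample size needed for any target win rate up to logarithmic factors, within the range of Assumption 1. Its estimator comes from a minimax argument, and we do not know how to compute it efficiently.

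## 5 Algorithm Design and Analysis

We now give an efficient method that needs no class $\mathcal K$. It also allows KL regularization. For $\tau\ge0$, a full-support reference $\pi_{\rm ref}$, and a vector $z$ of win rates, define
$$U_\tau(\pi,z)=\min_{\nu\in\Delta_m}\big\{\langle\nu,z\rangle+\tau\,\mathrm{KL}(\nu\|\pi_{\rm ref})\big\}-\tau\,\mathrm{KL}(\pi\|\pi_{\rm ref}).$$
The true regularized performance of $\pi$ is $U_\tau(\pi,b(\pi,p))$. Put
$$V_\tau(q;R)=\max_\pi U_\tau\big(\pi,b^-(\pi,q;R)\big).$$
Then $V_0=V$. For $\tau>0$, this value is more conservative than that of [2], because each competing response gets its own worst kernel.

**Pilot estimate.** Let $\tilde p$ be the empirical kernel of the first $\lfloor n_e/2\rfloor$ comparisons of each pair. Set
$$v_e=\kappa(\tilde p_e),\qquad \omega_e=v_e/n_e,\qquad \mathcal B=\{q:|q_e-\tilde p_e|\le7\sqrt{L\omega_e}\text{ for all }e\}.$$
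The pilot is *regular* if $n_ev_e\ge C_0L^2/2$ for all $e$. The noise level against response $j$ is measured by the seminorm
$$\sigma_j(x)=\Big(\sum_{i\ne j}\omega_{\{i,j\}}x_i^2\Big)^{1/2}.$$

**Spending the comparisons.** The algorithm accumulates a policy over many rounds and uses each remaining comparison at most once. It samples a response according to the *relative* growth of its accumulated weight. The total error against $j$ is then proportional to $\sigma_j$ of the final policy, up to logarithms, however uneven the rounds are. A margin $r\sigma_j(\pi_t)$ in each round pays for this error.

The parameters are
$$T=\Big\lceil\frac{144^2L}{\varepsilon^2}+\frac{N\sqrt m}{\varepsilon}\Big\rceil,\qquad H=2\log(1+T),\qquad r=36\sqrt{LH},\qquad k_e=\frac{n_e}{8H}.$$
Learning rates $\eta$ range over the powers of two in $[1/(6T),1/8]$.

**Algorithm 1 (Certified Nash alignment).**

1. Compute the pilot. Set $y_0=(N,\dots,N)$ and $w_{j,\eta}=1$ for all $j,\eta$.
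2. For $t=1,\dots,T$:
   - **Follower.** Call $(j,\eta)$ *awake* if $\eta^2H\sigma_j(y_{t-1})^2\le L$. Set $\nu_{t,j}\propto\sum_{\eta:\,(j,\eta)\text{ awake}}\eta\,w_{j,\eta}$.
   - **Leader.** Find a feasible $(\pi_t,z_t)\in\Delta_m\times[-2,1]^m$ maximizing $U_\tau(\pi,z)$ to within $\varepsilon/2$, subject to
   $$\max_{q\in\mathcal B}\ \sum_j\nu_{t,j}\big[z_j+r\sigma_j(\pi)-b_j(\pi,q)\big]\le0.\tag{2}$$
   - **Sampling.** Independently select each ordered pair $(i,j)$, $i\neq j$, with probability $k_{\{i,j\}}\pi_{t,i}/y_{t-1,i}$. For a selected pair, read an unused outcome $Z_{ij}=\mathbf 1\{i\succ j\}$. Set
   $$\hat b_{t,j}=b_j(\pi_t,\tilde p)+\sum_{i:\,(i,j)\text{ selected}}\frac{y_{t-1,i}}{k_{\{i,j\}}}\big(Z_{ij}-P_{\tilde p}(i\succ j)\big),$$
   $$s_{t,j}=16H\sum_{i\ne j}\omega_{\{i,j\}}\pi_{t,i}\,y_{t-1,i}.$$
   - **Update.** Set $y_t=y_{t-1}+\pi_t$, and multiply each awake weight $w_{j,\eta}$ by
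   $$\exp\Big(\eta\big[z_{t,j}+r\sigma_j(\pi_t)-\hat b_{t,j}\big]-\eta^2(9+s_{t,j})\Big).$$
3. Let $(\bar\pi,\bar z)$ be the average of the $(\pi_t,z_t)$. Return $\bar\pi$ and the certificate $\hat v=U_\tau(\bar\pi,\bar z)-\varepsilon/2$.

The algorithm reports failure if the pilot is irregular or a pair runs out of comparisons.

**Theorem 4 (Efficient certification).** Under Assumption 1, for any $\tau\ge0$, with probability at least $1-\delta$, Algorithm 1 succeeds and
$$U_\tau\big(\bar\pi,b(\bar\pi,p)\big)\ \ge\ \hat v\ \ge\ \inf_{q\in\mathcal N(p;600L)}V_\tau(q;CL^2)-\varepsilon.$$

**Corollary 1 (Local minimax optimality).** Let $p$ satisfy Assumption 1, and let $\tau=0$ and $\delta\le m^{-4}$. Suppose that some learner, possibly designed with knowledge of $p$, attains $v$ on $\mathcal N(p;4000L)$. Give Algorithm 1 a factor $k=\lceil CL^2/\log(1/\delta)\rceil$ more comparisons of each pair. Then $W(\bar\pi,p)\ge\hat v\ge v-\varepsilon$ with probability at least $1-\delta$.

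When $\log(1/\delta)$ is comparable to $L$, the factor $k$ is a single logarithm.

**Cost.** Each round solves a convex program in $2m$ variables. The maximum over the box in (2) is taken coordinatewise, and $z=(-2,\dots,-2)$ satisfies (2) with constant slack. The running time is polynomial in $m$, $N$, $1/\varepsilon$, $\log(1/\delta)$ and the encoding length of $(\tau,\pi_{\rm ref})$.

## 6 Example: A Cyclic Preference Game

We show that the smaller radius can improve the rate of the certificate. Let $m\equiv3\pmod4$ be prime, let $\chi$ be the quadratic character modulo $m$, and set $P_p(i\succ j)=\frac12+\frac14\chi(i-j)$. Take equal counts $n$ satisfying Assumption 1.

For a policy with exploitability $\gamma$, the numbers $x_j=\frac12-b_j(\pi,p)$ lie in $[-\frac14,\gamma]$. Character orthogonality shows that they have mean zero and mean square $(\|\pi\|_2^2-1/m)/16$. Averaging $(x_j+\frac14)(\gamma-x_j)\ge0$ gives
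$$\|\pi\|_2^2\le1/m+4\gamma.\tag{3}$$

**Algorithm 1.** By Pinsker's inequality, a Nash policy of any $q\in\mathcal N(p;600L)$ has $\gamma\le\sqrt{300L/n}$ under $p$. By (1), (3) and Theorem 4, the certified exploitability is at most
$$C\big(L(mn)^{-1/2}+L^{5/4}n^{-3/4}\big)+\varepsilon.$$

**The empirical center.** Take $R\ge m/32000$, as Theorem 1 requires of a uniformly valid radius for large $m$. Suppose $p^{\rm emp}$ is within $0.01$ of $p$ entrywise. For any one $j$, the adversary can lower all $P(i\succ j)$, $i\ne j$, by $a=1/(600\sqrt n)$, by Lemma 1 below. Averaging over $j\sim\pi$ bounds the robust win rate of $\pi$ by $\frac12-a(1-\|\pi\|_2^2)$. Policies with $\|\pi\|_2^2>\frac12$ have $\gamma\ge1/24$ by (3). The certified exploitability is therefore at least $1/(1200\sqrt n)$.

For $n=m$ and $\varepsilon=\delta=1/m$, the two rates are $\tilde O(m^{-3/4})$ and $\Omega(m^{-1/2})$.

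## 7 Conclusion

For sufficiently sampled tabular preference games, the robust value at polylogarithmic radius describes the win rate that can be learned with high confidence. This holds for every compact convex class, and its local version is achieved in polynomial time. We have not optimized the constants. Our results do not cover sparse or adaptively chosen comparisons, and we prove no converse for $\tau>0$.

## References

[1] R. Munos et al. Nash learning from human feedback. ICML, 2024.

[2] S. Ahmed, D. Ghosh, D. Tang, Y. Wang, A. Velasquez, Y. Wang. Robust Nash alignment under preference uncertainty. arXiv:2610.00715.

[3] D. Donoho, R. Liu. Geometrizing rates of convergence, II. Ann. Statist., 1991.

[4] A. Juditsky, A. Nemirovski. Nonparametric estimation by convex programming. Ann. Statist., 2009.

[5] D. J. Foster, D. P. Foster, N. Golowich, A. Rakhlin. On the complexity of multi-agent decision making: from learning in games to partial monitoring. arXiv:2305.00684.

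[6] H. Khalaf et al. Robust AI evaluation through maximal lotteries. arXiv:2602.21297.

[7] Q. Cui, S. Du. When are offline two-player zero-sum Markov games solvable? NeurIPS, 2022.

[8] Y. Zhang, C. Chen, N. Jiang. Beyond pessimism: offline learning in KL-regularized games. arXiv:2604.06738.

[9] B. Van Parys, P. Mohajerin Esfahani, D. Kuhn. From data to decisions: distributionally robust optimization is optimal. arXiv:1704.04118.

[10] H. Lam. Recovering best statistical guarantees via the empirical divergence-based distributionally robust optimization. arXiv:1605.09349.

[11] R. Gao. Finite-sample guarantees for Wasserstein distributionally robust optimization: breaking the curse of dimensionality. arXiv:2009.04382.

[12] V. Gupta. Near-optimal Bayesian ambiguity sets for distributionally robust optimization. Management Sci., 2019.

[13] D. Blackwell. An analog of the minimax theorem for vector payoffs. Pacific J. Math., 1956.

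[14] W. Koolen, T. van Erven. Second-order quantile methods for experts and combinatorial games. COLT, 2015.

[15] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. arXiv:1811.11530.

[16] S. Elder. Challenges in Bayesian adaptive data analysis. arXiv:1604.02492.

[17] C. Dwork et al. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.

[18] M. Lou, G. Bresler, A. Pananjady. Computationally efficient reductions between some statistical models. Preprint, 2024.

[19] J. Tropp. Freedman's inequality for matrix martingales. Electron. Commun. Probab., 2011.

# Appendix

## A Related Work

**Preference games.** Robust objectives appear in [2] and, for population shift, in [6]. Offline guarantees for games are usually stated through coverage coefficients [7, 8]. Our benchmark is the robust value itself.

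**Radius calibration.** Van Parys et al. [9] prove that relative-entropy balls are optimal in a large-deviation limit. Lam [10] and Gao [11] obtain smaller radii by controlling the loss class uniformly. Gupta [12] shows that Bayesian ambiguity sets can be much smaller than confidence regions. Theorem 3 gives a finite-sample frequentist guarantee for small sets without restricting the training rule.

**Complexity of learning in games.** Foster et al. [5] bound the risk of equilibrium learning by decision-estimation coefficients. Their interactive framework is much broader than ours, and they show that gaps between upper and lower bounds are unavoidable there. For convex classes, they obtain logarithmic dependence on the number of deviations through a penalized coefficient. Algorithm 1 shares their pattern of weighting deviations and solving a minimax program, which goes back to Blackwell [13]. Its sampling schedule lets us reach the hard-constrained value, the same quantity that appears in the converse.

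**Techniques.** The weights in Algorithm 1 follow Squint [14]. Lemma 4 is inspired by stochastic localization. Eldan [15] controls the expected posterior covariance, whereas we need tail bounds in all directions. Elder [16] shows why ordinary posterior means can fail under adaptive queries. Our screening step adapts the reusable holdout [17]. Lemma 3 uses the signed-kernel method of [18].

## B Main Results

### B.1 Proof of Theorem 1

Let $a=1/(4\sqrt n)$. Response 1 beats every other response with probability $\frac12+a$, and all other pairs are tied. Define
$$S=\{i\ne1:\ P_{p^{\rm emp}}(i\succ1)\ge\tfrac12+a\}.$$
Membership requires a deviation of about one standard deviation. By Berry–Esseen, it has probability at least $1/8$ for $n\ge C$. Hence $|S|\ge m/10$ except with probability $e^{-cm}$.

Let $u$ be uniform on $S$. The comparisons that do not involve response 1 are independent of $S$. Hoeffding's inequality gives $|b_j(u,p^{\rm emp})-\frac12|\le a/20$ for all $j\ne1$, except with probability $2me^{-cm}$. Also $b_1(u,p^{\rm emp})\ge\frac12+a$. For $R\le m/32000$, inequality (1) applied to $u$ yields
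$$V(p^{\rm emp};R)\ge\tfrac12-a/10.$$

An optimal $\hat\pi$ has at least this empirical win rate against $u$. By antisymmetry,
$$\tfrac12-\tfrac a{10}\le\sum_j\hat\pi_j\big(1-b_j(u,p^{\rm emp})\big)\le\tfrac12-a\hat\pi_1+\tfrac a{20}.$$
Thus $\hat\pi_1\le3/20$, and $b_1(\hat\pi,p)\le\frac12-17a/20$. The gap is at least $3a/4$. ∎

### B.2 Proof of Theorem 2

For $p\in Q$, let $G(p)=\{\pi:W(\pi,p)\ge v\}$, a compact convex set. Lemma 1(ii) gives $p_e(1-p_e)\ge\kappa(q_e)/4$ and $(p_e-q_e)^2\le3\kappa(q_e)\mathrm{kl}(p_e,q_e)$. Therefore
$$\mathbb E_p\Big(\frac{d\mathbb P_q}{d\mathbb P_p}\Big)^2=\prod_e\Big(1+\frac{(p_e-q_e)^2}{p_e(1-p_e)}\Big)^{n_e}\le e^{12R_0}=\delta^{-0.4}.$$
By Cauchy–Schwarz, $\mathbb P_q(\hat\pi\notin G(p))\le\delta^{0.3}<1/m$.

A union bound shows that any $m$ of the sets $G(p)$ intersect. They lie in an affine space of dimension $m-1$, so Helly's theorem gives a point common to all of them. ∎

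### B.3 Proof of Theorem 3

**Step 1: reduction to a Gaussian observation.** Condition on a regular pilot with $p\in\mathcal B$. By Lemma 2, this excludes probability at most $\delta/4$. Put $\mathcal K'=\mathcal K\cap\mathcal B$, and orient each pair so that $\tilde p_e=v_e$.

Read a $\mathrm{Poisson}(n_e/4)$ number of unused comparisons of pair $e$. This exceeds the supply with probability at most $e^{-n_e/12}$. With unlimited supply, the number of successes is Poisson with mean $n_ep_e/4\le n_ev_e/3$.

Apply Lemma 3 with $\beta=n_ev_e/3$ and rescale. Up to total variation $\delta/4$, we obtain
$$Y\sim\mathsf N(\theta(p),I),\qquad\theta(p)_e=\sqrt{3/2560}\;p_e/\sqrt{\omega_e}.$$
By (5) below, $D(p'\|q)\le2560\|\theta(p')-\theta(q)\|^2$ for all $p',q\in\mathcal K'$.

**Step 2: one direction per competitor.** Let $r_*=O(L^2)$ be the error bound of Lemma 4 at failure probability $\delta/2$. Take $R_1\ge2560(2r_*)^2$. For $q\in\mathcal K'$, define
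$$F_j(q)=\Big\{p'\in\mathcal K':\ b_j(\pi(q),p')<\min_{p''\in\mathcal K\cap\mathcal P(q;R_1)}b_j(\pi(q),p'')\Big\}.$$
This convex set is disjoint from $\mathcal P(q;R_1)$, so its image under $\theta$ is at distance at least $2r_*$ from $\theta(q)$. If it is nonempty, projection onto the closure of that image gives a unit vector $u_j(q)$ with
$$\langle u_j(q),\theta(p')-\theta(q)\rangle\ge2r_*\qquad\text{for all }p'\in F_j(q).$$

Apply Lemma 4 to $\theta(\mathcal K')$ with these vectors. It returns $\hat p\in\mathcal K'$ with $p\notin\bigcup_jF_j(\hat p)$, except with probability $\delta/2$. Lemma 2 gives $\hat p\in\mathcal N(p;600L)$. This proves part 1.

**Step 3: the minimax bounds.** Apply part 1 to a rule that maximizes the worst win rate over $\mathcal K\cap\mathcal P(q;R_1)$. The resulting learner attains $V_{\mathcal K}(R_1)$. For the converse, apply Theorem 2 to $Q=\mathcal K\cap\mathcal P(q;R_0)$ for each $q\in\mathcal K$. ∎

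### B.4 Proof of Theorem 4

Condition on a regular pilot with $p\in\mathcal B$, which excludes probability at most $\delta/4$. Since $H=O(L)$, a large $C_0$ ensures $n_ev_e\ge4r^2$. Equivalently,
$$r\sqrt{\omega_e}\le v_e/2\le1/4.\tag{4}$$
It also ensures that there are at most $\delta e^L/8$ pairs $(j,\eta)$, because there are $O(L)$ rates and $N\ge C_0L^2$.

Set
$$\bar\eta_j=\sqrt{L/(T+H\sigma_j(y_T)^2)}.$$
Every possible $y_t$ has $\|y_t\|_2\le2T$, so (4) gives $\bar\eta_j\in[1/(3T),1/8]$. Some rate $\eta_j$ thus lies in $(\bar\eta_j/2,\bar\eta_j]$, and $(j,\eta_j)$ is always awake. The smallest rate is also always awake, so $\nu_t$ is well defined.

**Step 1: the certificate is large.** Fix $q\in\mathcal B$, $\pi$ and $j$ with $\sigma_j(\pi)>0$. For each $i\ne j$, lower $P_q(i\succ j)$ by $r\omega_{\{i,j\}}\pi_i/\sigma_j(\pi)$. By (4) and Lemma 2, the result is a kernel in $\mathcal P(q;3r^2)$. Hence
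$$b_j^-(\pi,q;3r^2)\le b_j(\pi,q)-r\sigma_j(\pi),$$
and this is immediate when $\sigma_j(\pi)=0$.

Let $V^*=\inf_{q\in\mathcal B}V_\tau(q;3r^2)$. Since $U_\tau$ is continuous and concave, the set $\{(\pi,z):U_\tau(\pi,z)\ge V^*\}$ is compact and convex. For each $q\in\mathcal B$, it contains a robust maximizer $\pi$ paired with $z=b^-(\pi,q;3r^2)$. For this pair, the sum in (2) is nonpositive at $q$.

That sum is convex in $(\pi,z)$ and affine in $q$. By the minimax theorem, one pair in the set works for all $q$. So $U_\tau(\pi_t,z_t)\ge V^*-\varepsilon/2$ in every round, and concavity gives $\hat v\ge V^*-\varepsilon$. The second inequality of the theorem follows from $3r^2=O(L^2)$ and $\mathcal B\subseteq\mathcal N(p;600L)$.

**Step 2: the data suffice.** Analyze the algorithm with an unlimited supply of comparisons. Each selection probability is at most one, since $y_{t-1,i}\ge N$. Using $x\le2\log(1+x)$ on $[0,1]$,
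$$\sum_t\frac{\pi_{t,i}}{y_{t-1,i}}\le2\log\frac{y_{T,i}}{y_{0,i}}\le H.$$
The selection probabilities for pair $e$ therefore sum to at most $2k_eH=n_e/4$ on every path. The number $X_e$ of comparisons read satisfies $\mathbb E2^{X_e}\le e^{n_e/4}$. Thus $\mathbb P(X_e>n_e/2)\le e^{-n_e/12}$, and no pair runs out except with probability $\delta/4$.

**Step 3: the noise.** Let $\zeta_{t,j}=b_j(\pi_t,p)-\hat b_{t,j}$, and write $\mathbb E_t$ for expectation given everything before the sampling in round $t$. Conditionally, $\zeta_{t,j}$ is a sum of independent centered terms, the $i$th bounded by $2y_{t-1,i}/k_{\{i,j\}}$.

Since $\mathbb E(Z_{ij}-P_{\tilde p}(i\succ j))^2\le2v_{\{i,j\}}$, the conditional variance is at most $s_{t,j}$. If $(j,\eta)$ is awake and $e=\{i,j\}$, then
$$\frac{2\eta y_{t-1,i}}{k_e}\le\frac{16H\eta\,\sigma_j(y_{t-1})}{\sqrt{n_ev_e}}\le16\sqrt{\frac{HL}{n_ev_e}}\le1.$$
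The inequality $e^x\le1+x+x^2$ on $[-1,1]$ now gives $\mathbb E_te^{\pm\eta\zeta_{t,j}}\le e^{\eta^2s_{t,j}}$. Moreover, $2\pi_{t,i}y_{t-1,i}\le y_{t,i}^2-y_{t-1,i}^2$ implies
$$\sum_ts_{t,j}\le8H\sigma_j(y_T)^2.$$

**Step 4: the certificate is valid.** Put $\mu_{t,j}=z_{t,j}+r\sigma_j(\pi_t)-b_j(\pi_t,p)$, so $|\mu_{t,j}|\le3$. The conditional mean of an awake weight's multiplier is at most
$$e^{\eta\mu_{t,j}-9\eta^2}\le1+\eta\mu_{t,j},$$
because $e^{x-x^2}\le1+x$ for $|x|\le1/2$. Constraint (2) at $q=p$ says that $\sum_{\rm awake}\eta\,w_{j,\eta}\mu_{t,j}\le0$. The total weight is therefore a supermartingale. All final weights are at most $e^L$, except with probability $\delta/8$.

For each $(j,\eta)$, the product of $e^{-\eta\zeta_{t,j}-\eta^2s_{t,j}}$ over awake rounds is also a supermartingale. These products all end at most $e^L$, except with probability $\delta/8$. Multiplying the two bounds at $\eta=\eta_j$ cancels the noise:
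$$\eta_j\sum_t\mu_{t,j}\le2L+\eta_j^2\big(9T+16H\sigma_j(y_T)^2\big)\le18L.$$
Hence $\sum_t\mu_{t,j}\le36\sqrt{LT}+r\sigma_j(y_T)$.

The triangle inequality gives $\sigma_j(y_T)\le\sigma_j(y_0)+\sum_t\sigma_j(\pi_t)$. The margins in $\mu_{t,j}$ cancel the last sum, leaving
$$T\big(\bar z_j-b_j(\bar\pi,p)\big)\le36\sqrt{LT}+\frac{N\sqrt m}4\le\frac{\varepsilon T}2.$$
Finally, $U_\tau$ is nondecreasing in $z$, and lowering all coordinates by $\varepsilon/2$ lowers it by $\varepsilon/2$. Thus $U_\tau(\bar\pi,b(\bar\pi,p))\ge\hat v$. ∎

### B.5 Proof of Corollary 1

Let $q\in\mathcal N(p;600L)$ and $p'\in\mathcal P(q;R_0)$. Two applications of Lemma 1(ii) give $\kappa(q_e)/\kappa(p_e)\in[\frac12,\frac32]$ and
$$|p'_e-p_e|\le43\sqrt{\kappa(p_e)L/n_e}.$$
By Lemma 1(i), $p'\in\mathcal N(p;4000L)$. Theorem 2 therefore gives $v\le V(q;R_0)$ for every such $q$.

Multiplying the counts by $k$ replaces $L$ by $L'=L+\log k$ and preserves Assumption 1. In the original normalization, Theorem 4 then uses the neighborhood $\mathcal N(p;600L'/k)$ and radius $O(L'^2/k)$. For a large enough constant in $k$, this neighborhood lies in $\mathcal N(p;600L)$ and this radius is at most $R_0$. ∎

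## C Auxiliary Lemmas

**Lemma 1 (Bernoulli divergence).** Let $b\in(0,1)$.

(i) $\mathrm{kl}(a,b)\le2(a-b)^2/\kappa(b)$.

(ii) If $\mathrm{kl}(a,b)\le\kappa(b)/16$, then $|a-b|\le\kappa(b)/2$ and $(a-b)^2\le3\kappa(b)\,\mathrm{kl}(a,b)$.

*Proof.* Part (i) follows by bounding KL by $\chi^2$. For (ii), assume $b\le1/2$ by symmetry, and use
$$\mathrm{kl}(a,b)=\int_b^a\frac{a-x}{x(1-x)}\,dx\ge\frac{(a-b)^2}{2\max\{a,b\}}.$$
The right side exceeds $b/16$ when $|a-b|>b/2$. Otherwise $\max\{a,b\}\le3b/2$. ∎

**Lemma 2 (Pilot box).** Under Assumption 1, with probability at least $1-\delta/4$, the pilot is regular and $p\in\mathcal B\subseteq\mathcal N(p;600L)$. For any regular pilot, every $q\in\mathcal B$ satisfies $|q_e-\tilde p_e|\le v_e/10$ and
$$D(p'\|q)\le3\sum_e(p'_e-q_e)^2/\omega_e\qquad\text{for every kernel }p'.\tag{5}$$

*Proof.* Regularity gives $7\sqrt{L\omega_e}\le v_e/10$, and (5) follows from Lemma 1(i).

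The multiplicative Chernoff bound gives $|\tilde p_e-p_e|\le6\sqrt{\kappa(p_e)L/n_e}$, except with probability $2e^{-4L}$ per pair. This deviation is at most $\kappa(p_e)/10$, which implies regularity and $p\in\mathcal B$. For $q\in\mathcal B$, Lemma 1(i) then gives $n_e\mathrm{kl}(q_e,p_e)\le3\cdot14^2L\le600L$. ∎

**Lemma 3 (From Poisson to Gaussian).** For $\beta\ge1$, there is one Markov kernel that, for every $\mu\in[0,\beta]$, maps $\mathrm{Poisson}(\mu)$ to within total variation $4e^{-4\beta}$ of $\mathsf N(\mu,160\beta)$.

*Proof.* Let $\sigma^2=160\beta$, and let $\varphi$ be the density of $\mathsf N(0,\sigma^2)$. For independent standard normals $G,G'$, put $Z=(G'+\mathrm iG)/\sigma$. Define the real signed kernel
$$k(y\mid x)=\varphi(y)\,\mathbb E\big(1+y/\sigma^2+\mathrm iG/\sigma\big)^x.$$
By the Poisson generating function, its mixture over $x\sim\mathrm{Poisson}(\mu)$ is exactly $\varphi(y-\mu)$. By rotational invariance, $\int k(y\mid x)\,dy=\mathbb E(1+Z)^x=1$.

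Suppose $x\le10\beta$. The Hermite polynomials $h_l(w)=\mathbb E(w+\mathrm iG)^l$ satisfy $h_{l+1}=wh_l-lh_{l-1}$. If $w>0$ and $w^2\ge4x$, induction gives $h_{l+1}\ge(w/2)h_l>0$ for $l<x$. Taking $w=\sigma+y/\sigma$ shows that $k(y\mid x)\ge0$ for $y\ge-\sigma^2/2$.

When $G'<0$, we have $|1+Z|^2\le e^{|Z|^2}$. By Cauchy–Schwarz, the negative mass of $k(\cdot\mid x)$ is at most
$$\mathbb E\big[\mathbf 1\{G'<-\sigma/2\}\,e^{(G^2+G'^2)/32}\big]\le2e^{-10\beta}.$$
For the remaining counts,
$$\sum_{x>10\beta}\mathbb P(x)\,\|k(\cdot\mid x)\|_1\le2^{-10\beta}\,\mathbb Ee^{\beta(1+2|Z|)}\le2^{-10\beta}e^{2\beta}\,\mathbb Ee^{\beta|Z|^2}\le2e^{-4\beta}.$$

Replace each $k(\cdot\mid x)$ by its normalized positive part. This changes it in $L^1$ by twice its negative mass. The mixture thus changes by at most $8e^{-4\beta}$ in $L^1$. ∎

**Lemma 4 (Accuracy along self-selected directions).** Let $\Theta\subset\mathbb R^d$ be compact and convex. Assign to each $a\in\Theta$ an arbitrary set $\mathcal U(a)$ of at most $m$ unit vectors. From $Y\sim\mathsf N(\theta,I)$, some randomized estimator $\hat a\in\Theta$ with finite range satisfies, for every $\theta\in\Theta$,
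$$\mathbb P_\theta\Big(\exists u\in\mathcal U(\hat a):\ \langle u,\theta-\hat a\rangle>C\log^2\frac{2dm}\delta\Big)\le\delta.$$

*Proof.* We use the following consequence of Lieb's theorem [19]: for a fixed symmetric $A$ and a bounded random symmetric $\xi$,
$$\mathbb E\operatorname{tr}e^{A+\xi}\le\operatorname{tr}e^{A+\log\mathbb Ee^\xi}.$$
Suppose adapted symmetric matrices satisfy $\|\xi_k\|\le1$ and $\mathbb E[\xi_k+\xi_k^2\mid\text{past}]\preceq0$. Then $\mathbb E[e^{\xi_k}\mid\text{past}]\preceq I$, so $\operatorname{tr}\exp(\sum_k\xi_k)$ is a supermartingale. Consequently,
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_k\xi_k\Big)\ge\ell\Big)\le de^{-\ell}.\tag{6}$$

**Step 1: reduction to a prior.** Take a finite $\delta/2$-net of $\Theta$, and consider estimators with values in the net. Their vectors of failure probabilities at the net points form a convex set. Suppose every prior on the net admits an estimator with average failure probability at most $\delta/4$. By separation, one estimator then has failure probability below $\delta/2$ at every net point.

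Moving $\theta$ to its nearest net point changes the law of $Y$ by at most $\delta/2$ in total variation. It changes each inner product by at most one. It therefore suffices to treat a fixed prior on the net.

Set
$$\gamma=\frac{\delta}{4(m+7)},\qquad J=\Big\lceil\frac d{\gamma^2}\Big\rceil,\qquad\ell=\log\frac J\gamma,$$
$$s^2=\frac1{32\ell},\qquad\lambda=\frac{1100\,\ell}{s^2},\qquad t=4\log\frac6\gamma.$$

**Step 2: an ideal sequence of observations.** We first allow fresh noisy access to $\theta$, for at most $J$ steps. Let $a$ and $\Sigma$ be the current posterior mean and covariance, and put $S=\Sigma+\lambda I$. Each step has an independent standard normal $G$ and an independent exponential variable $E$ of mean one.

- **Covariance step.** If $\|\Sigma\|>\lambda$, take a top eigenvector $u$ with $\|u\|^2=1/\lambda$. Observe $X=\langle u,\theta-a\rangle+sG$.
- **Tail step.** Otherwise, maximize the posterior expectation
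$$h(u)=\mathbb E\big(\langle u,\theta-a\rangle+sG+E-t\big)_+$$
over $u^\top Su\le1$. If the maximum is at most $\gamma$, stop. If not, take a maximizer on the boundary, which exists by convexity. Observe $X=\mathbf 1\{\langle u,\theta-a\rangle+sG+E>t\}$.

The posterior lies in a finite-dimensional simplex, and these choices can be made measurably. In every step, $1/(2\lambda)\le\|u\|^2\le1/\lambda$.

At a stop, every vector $u$ of length $1/\sqrt{2\lambda}$ is feasible. Jensen's inequality gives
$$h(u)\ge\mathbb E(\langle u,\theta-a\rangle+1-t)_+\ge\mathbb P(\langle u,\theta-a\rangle>t).$$
So, in each unit direction, the posterior probability of an error above $t\sqrt{2\lambda}=O(\ell^2)$ is at most $\gamma$.

Output the net point nearest to $a$. Its $m$ directions are determined by the observations. Given a stop, the failure probability is therefore at most $m\gamma$.

**Step 3: progress of the resolvent.** In this step, expectations are conditional on past observations. Let $S'$ be the next value of $S$, and put $\Delta=S'^{-1}-S^{-1}$. With $g=\operatorname{Cov}(\theta,X)$, the law of total covariance and Cauchy–Schwarz give
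$$S-\mathbb ES'\succeq gg^\top/\operatorname{Var}X.$$
The identity $\Delta=\Delta S'\Delta+S^{-1}(S-S')S^{-1}$ then yields
$$\mathbb E\Delta\succeq\lambda\,\mathbb E\Delta^2+\frac{S^{-1}gg^\top S^{-1}}{\operatorname{Var}X}.\tag{7}$$

In a covariance step, subtracting $gg^\top/\operatorname{Var}X$ lowers the chosen eigenvalue of $\Sigma$ from above $\lambda$ to at most $\lambda s^2\le\lambda/2$. The matrix inverse is operator convex and decreasing, so $\mathbb E\Delta\succeq uu^\top/6$.

In a tail step, $g=\nabla h(u)$. The first-order condition gives $g=\psi Su$, where $\psi=\mathbb E[\langle u,\theta-a\rangle X]$. Put $\alpha=\mathbb EX$ and $\zeta=sG+E$. Since $x_+\le e^{x/2}$,
$$\mathbb E(\zeta-t/2)_+\le3e^{-t/4}=\gamma/2\le h(u)/2.$$
Therefore
$$\psi=h(u)+t\alpha-\mathbb E[\zeta X]\ge\tfrac12\big(h(u)+t\alpha\big).$$
By (7), $\mathbb E\Delta\succeq(\psi^2/\alpha)uu^\top\succeq\max\{\alpha,2\gamma\}\,uu^\top$.

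Let $A=1$ in a covariance step and $A=X$ in a tail step. In both cases,
$$\mathbb E[A]\,uu^\top\preceq6\,\mathbb E\Delta,\qquad\operatorname{tr}\mathbb E\Delta\ge\gamma/\lambda.\tag{8}$$
Because $0\preceq S^{-1}\preceq I/\lambda$, the expected number of steps is at most $d/\gamma$. The process stops before taking $J$ steps, except with probability $\gamma$.

**Step 4: no direction is used heavily.** Apply (6) to
$$\xi=\frac\lambda{50}\big(Auu^\top-12\Delta\big),$$
which has norm at most $13/50$. By (7) and (8),
$$\mathbb E\xi\preceq-\frac{6\lambda}{50}\mathbb E\Delta,\qquad\mathbb E\xi^2\preceq2\Big(\frac\lambda{50}\Big)^2\frac{6+144}\lambda\,\mathbb E\Delta=\frac{6\lambda}{50}\mathbb E\Delta.$$
The increments $\Delta$ telescope. Except with probability $\gamma$,
$$\sum_kA_ku_ku_k^\top\preceq\frac{12+50\ell}\lambda I.$$

Next let $B=1$ in a covariance step, and let $B=\mathbf 1\{\langle u,\theta-a\rangle+sG+E>t-1\}$ in a tail step. Now condition on $\theta$ and all past noise. We have $A\le B$, and the exponential law of $E$ gives $\mathbb EB\le e\,\mathbb EA$. Hence
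$$\mathbb E(B-4A)\le(e-4)\mathbb EA,\qquad\mathbb E(B-4A)^2\le(e+8)\mathbb EA.$$
So (6) applies, in this larger filtration, to $\xi=\frac\lambda{20}(B-4A)uu^\top$. Except with a further probability $\gamma$,
$$\sum_kB_k\frac{u_ku_k^\top}{s^2}\preceq\frac{48+220\ell}{\lambda s^2}I\preceq\frac14I.\tag{9}$$

**Step 5: simulation from one observation.** Add and subtract an independent standard normal vector from $Y$. This gives $Y'$ and $Y''$, which are independent $\mathsf N(\theta,2I)$ vectors given $\theta$.

The copy $Y''$ can supply adaptive measurements $O=\langle u,\theta\rangle+sG$ with fresh noise, as long as their precisions $uu^\top/s^2$ sum to at most $I/4$. To see this, suppose we hold $Z\sim\mathsf N(Q\theta,Q)$, starting from $Z=Y''/2$ and $Q=I/2$. Put $Q'=Q-uu^\top/s^2$.

For independent $Z'\sim\mathsf N(Q'\theta,Q')$ and $O$, the statistic $Z'+uO/s^2$ is sufficient for $\theta$ and has the law of $Z$. We can therefore draw $(Z',O)$ from its conditional law given $Z$, which does not depend on $\theta$. We reveal $O$ and continue with $Z'$.

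The copy $Y'$ screens the tail steps. Draw $E$ first. If $\langle u,Y'-a\rangle+E\le t-\frac12$, record $X=0$ without measuring. Otherwise measure and compute $X$. Always measure in covariance steps. Update the posterior by the ideal rule, and abort if the precision budget would be exceeded.

Couple this procedure to the ideal process through the same $G_k$ and $E_k$. The ideal directions are independent of $Y'-\theta$, and $2\|u_k\|^2\le s^2$. Except with probability $4Je^{-\ell}=4\gamma$, every ideal step satisfies
$$|\langle u_k,Y'-\theta\rangle|\le\tfrac14,\qquad|sG_k|\le\tfrac14.$$
On this event, every skipped step has ideal answer $X_k=0$, and every measured step has $B_k=1$. If (9) also holds, induction shows that the two processes coincide and the budget is respected.

The total failure probability is at most $(m+7)\gamma=\delta/4$, as Step 1 requires. ∎
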